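# On the Critical Source–Relay Rate of the Discrete Relay Channel with Noncausal State Information at Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-alphabet relay channel whose state is known noncausally to the source alone. The two outputs are conditionally independent, and the source has an additional noiseless link to the relay. We ask for the smallest link rate at which the relay is as useful as one that knows both the message and the state. We give a single-letter formula for this critical rate when the relay observes exactly the state and the effective channel input. This covers every two-hop channel whose relay overhears the past states. For an arbitrary noisy relay observation, and provided that distinct inputs induce distinct output laws at the destination, we give single-letter lower and upper bounds. They coincide when the destination's output is binary or reveals the state. The optimal scheme has the relay decode the codeword that it has just helped to send. In two examples, it needs strictly less rate than describing either the state or the relay's input.

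## I. Introduction

We consider the state-dependent relay channel (RC) with informed source of Zaidi, Shamai, Piantanida and Vandendorpe [1], [2]. The source knows the whole state sequence in advance, while the relay and the destination do not. Two remedies for the relay's ignorance are proposed in [1]. In *state description*, the source tells the relay the message and describes the coming states. In *input description*, it computes what an informed relay would send and describes that sequence.

These schemes raise the question of how much the relay really has to be told. Give the source a noiseless link of capacity $C_0$ to the relay. For large $C_0$, the two nodes act as one informed encoder and attain the Gel'fand–Pinsker capacity $C_{\rm GP}$ [3]. We study the smallest link capacity $C_0^*$ for which this happens.

This is a transmit-side counterpart of Cover's question on the critical rate of a relay–destination link [4]. That question was answered for Gaussian channels in [5] and for broad classes of discrete channels in [6], [7]. For our model, the closest work is that of Gattegno, Permuter, Shamai and Özgür [8]. They find the capacity when the relay's observation is deterministic and the destination also knows the state. With an uninformed destination, the literature contains bounds and special cases [1], [2], lattice schemes [9], and results for structured interference [10]. In the helper model of [11], the node receiving the description already knows the message. We know of no earlier determination of $C_0^*$ for a general class of channels with an uninformed destination.

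A difficulty stressed in [1] is that the relay is also a receiver, so its input can depend on the past states. For an i.i.d. state, this knowledge might seem useless for precoding. We show that it can lower $C_0^*$. From its own input and the overheard state, the relay can decode the auxiliary codeword just transmitted. The source can choose that codeword so that it partly describes the relay's next input.

We assume finite alphabets and conditionally independent outputs throughout. Our results are as follows.

- Theorem 1 is a lower bound on capacity based on this idea.
- Theorem 2 determines $C_0^*$ when the relay hears exactly the effective channel input. There is no condition on the channel to the destination, and the optimal Gel'fand–Pinsker distribution need not be unique.
- Theorem 3 bounds $C_0^*$ for any relay observation, assuming that distinct inputs induce distinct output laws at the destination. The bounds meet if the destination knows the state or, by Theorem 4, if its output is binary.

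The converses rest on a property of codes that approach $C_{\rm GP}$ (Lemma 2). Almost all the other effective inputs can be added to the usual auxiliary variable without destroying its optimality. We do not determine the capacity for $C_0<C_0^*$.

## II. System Model and Definitions

The states $S_i$ are i.i.d. with a law $Q_S$ of full support. Write $X=(X_1,X_2)$ for the inputs of the source and the relay. The relay observes $Y_2$ and the destination observes $Y_3$, through the memoryless law
$$p_2(y_2|x,s)\,p_3(y_3|x,s).$$
The channel is *two-hop* if $X_1$ is absent. Logarithms are to base 2.

The message $W$ is uniform on $[1:2^{nR}]$ and independent of $S^n$. The source maps $(W,S^n)$ to $X_1^n$ and to a string $M$ of $\lfloor nC_0\rfloor$ bits. The relay input $X_{2,i}$ is a function of $Y_2^{i-1}$ and the first $\lfloor (i-1)C_0\rfloor$ bits of $M$. The destination estimates $W$ from $Y_3^n$. The capacity under vanishing average error probability is denoted by $C(C_0)$.

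Single-letter distributions always have the form $Q_SP_{U,X|S}\,p_2\,p_3$. Let
$$G(U)=I(U;Y_3)-I(U;S),\qquad C_{\rm GP}=\max_{P_{U,X|S}}G(U).$$
Then $C(C_0)\le C_{\rm GP}$ (see (10) below). The *critical rate* is
$$C_0^*=\inf\{C_0>0:\ C(C_0)=C_{\rm GP}\}.$$

**Definition 1.** A *triple* $(U,T,V)$ consists of a distribution $P_{U,X|S}$, a function $T$ of $U$, and a function $V$ of $T$. We call $U$, or the triple, *optimal* if $U$ has a finite alphabet and $G(U)=C_{\rm GP}$.

**Definition 2.** The *effective input* is the finite-valued variable
$$\Xi=\big(S,\ p_3(\cdot|X,S)\big).$$

- The channel is *nondegenerate* if $x\mapsto p_3(\cdot|x,s)$ is one-to-one for every $s$. In that case $\Xi$ is equivalent to $(S,X)$.
- The relay *hears the effective input* if $Y_2$ is a function of $(X_2,\Xi)$ and $\Xi$ is a function of $(X_2,Y_2)$.

The second property holds for every two-hop channel with $Y_2=S$. It also holds for every nondegenerate channel with $Y_2=(X_1,S)$.

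## III. The Discrete Memoryless RC with Informed Source

### A. Lower Bound on the Capacity

**Theorem 1.** *For a finite triple $(U,T,V)$, let*
$$\Delta=C_0-I(X_2;U,S|V)+I(T;X_2,Y_2|V).$$
*If $I(X_2;U,S|V)<C_0$ and $I(T;S)<\Delta$, then*
$$C(C_0)\ge \min\{I(U;Y_3),\ \Delta+I(U;Y_3|T)\}-I(U;S).\tag{1}$$

*Remark 1.* The destination decodes $U$. The relay knows the layer $V$ before a block and decodes the layer $T$ after it. Constant $T$ and $V$ give input description, at link rate $I(X_2;U,S)$. The choice $V=T=U$ needs link rate $R+I(U,X_2;S)$. In a two-hop channel, this is at most the cost $R+I(\hat S;S)$ of sending the message and a state description $\hat S$ from which the relay forms $(U,X_2)$.

*Remark 2.* Backward decoding with an overhearing encoder goes back to [12]. Backward encoding is used in [13], [14]. Choosing an index so that it points to a codeword matched to the next block's state appears in [8]. What we add is that the relay's own input, which it was given only as a description, helps it to decode that index.

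**Proof.** Let $\mu$ be the minimum in (1). Fix $R>0$ and $\sigma$ with $R+I(U;S)<\sigma<\mu$. Set
$$R_X=I(X_2;U,S|V)+\gamma,\qquad R_T=\min\{\sigma,\Delta-2\gamma\},\qquad R_U=\sigma-R_T.$$
For small $\gamma>0$ we have $R_X<C_0$ and
$$R_T>I(T;S),\qquad R_T+R_U-R>I(U;S),\tag{2}$$
$$R_T-(C_0-R_X)<I(T;X_2,Y_2|V),\tag{3}$$
$$R_T+R_U<I(U;Y_3),\qquad R_U=0\ \text{ or }\ R_U<I(U;Y_3|T).\tag{4}$$
We use $L$ blocks of length $n$ and the standard typicality lemmas [15, Chs. 2–3]. Below, $\delta>0$ can be made arbitrarily small.

*Codebooks.* Let $k,k'\in[1:2^{nR_T}]$, $m\in[1:2^{nR_U}]$ and $j\in[1:2^{nR_X}]$. Independently for each block, generate:

- $\mathbf v(k)$ according to $P_V$;
- $\mathbf t(k,k')$ from $\mathbf v(k)$ according to $P_{T|V}$;
- $\mathbf u(k,k',m)$ from $\mathbf t(k,k')$ according to $P_{U|T}$;
- $\mathbf x_2(k,j)$ from $\mathbf v(k)$ according to $P_{X_2|V}$.

Give each pair $(k,m)$ an independent uniform label in $[1:2^{nR}]$.

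*Source.* Put $k_L=1$ and work through $b=L,\dots,1$. Given $k_b$, let $(k_{b-1},m_b)$ be the first pair $(k,m)$ whose label is the message $w_b$ and for which $\mathbf u(k,k_b,m)$ is jointly typical with the state $\mathbf s_b$.

The index $k_b$ is independent of the state, message and codebook of block $b$. For typical $\mathbf s_b$, the different values of $k$ therefore yield a suitable pair independently, each with probability at least
$$\tfrac12\,2^{-n(I(T;S)+\delta)}\min\{1,\,2^{n(R_U-R-I(U;S|T)-\delta)}\}.$$
By (2), the search succeeds with probability tending to one.

The source next picks $j_b$ such that $\mathbf x_2(k_{b-1},j_b)$ is jointly typical with the chosen $\mathbf u$ and $\mathbf s_b$. This succeeds because $R_X>I(X_2;U,S|V)$. It then draws $\mathbf x_1$ according to $P_{X_1|U,S,X_2}$.

*Relay.* A preamble delivers $(k_0,j_1)$ over the link. Its length is $O(n)$ and does not depend on $L$. In block $b$ the relay sends $\mathbf x_2(k_{b-1},j_b)$, so all the sequences of the block are jointly typical with high probability.

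Meanwhile, the link carries $j_{b+1}$ and $n\min\{R_T,C_0-R_X\}$ bits of $k_b$. Among the indices $k'$ consistent with these bits, the relay seeks the one for which $\mathbf t(k_{b-1},k')$ is jointly typical with $(\mathbf x_2,\mathbf y_2)$. The encoder never reads the words with $k'\ne k_b$, so they are conditionally independent of $(\mathbf x_2,\mathbf y_2)$ given $\mathbf v(k_{b-1})$. By (3), the relay recovers $k_b$.

*Destination.* The destination decodes backward. Knowing $k_b$, it seeks the unique $(k,m)$ for which $\mathbf u(k,k_b,m)$ is jointly typical with $\mathbf y_3$. This gives $k_{b-1}$ and $w_b$.

To bound the probability of a false pair, note that deleting unchosen pairs does not change the encoder's choice.

- Fix $k$ and delete all pairs with first index $k$. The resulting output is independent of $\mathbf u(k,k_b,m)$, and it is the true output if $k\ne k_{b-1}$. False pairs with $k\ne k_{b-1}$ thus contribute at most $2^{n(R_T+R_U-I(U;Y_3)+\delta)}$.
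- Fix $m$ and delete all pairs with second index $m$. If the encoder now chooses first index $\tilde k$, the output is conditionally independent of $\mathbf u(\tilde k,k_b,m)$ given $\mathbf t(\tilde k,k_b)$. If $m\ne m_b$, it is the true output and $\tilde k=k_{b-1}$. The remaining false pairs, if any, thus contribute at most $2^{n(R_U-I(U;Y_3|T)+\delta)}$.

Both terms vanish by (4). Fix a good realization of the codebooks and of the source's randomness. Letting $n\to\infty$ and then $L\to\infty$ proves (1). ∎

### B. The Critical Rate

**Theorem 2.** *If the relay hears the effective input, then*
$$C_0^*=\min I(X_2;\Xi|V),\tag{5}$$
*where the minimum is over all optimal $P_{U,X|S}$ and all functions $V$ of $U$ such that*
$$H(\Xi|V)\ge H(S)+C_{\rm GP}.\tag{6}$$

*Remark 3.* The variable $V$ is what the past reveals about the present effective input. A more informative $V$ makes the relay's input cheaper to describe. Constraint (6) limits this saving, because the effective inputs must keep enough entropy to carry both the state and the message.

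**Theorem 3.** *Let the channel be nondegenerate, with $p_2$ arbitrary. Then*
$$C_0^*\ge\min H(X_2|V),\tag{7}$$
*where the minimum is over all optimal triples such that*
$$I(T;X_2,Y_2|V)\ge I(T;Y_3).\tag{8}$$
*Conversely, $C_0^*\le H(X_2|V)$ for every optimal triple that satisfies both (8) and $I(T;X_2,Y_2|V)\ge I(T;S)$.*

*In particular, (7) is an equality if some minimizer has $I(T;Y_3)\ge I(T;S)$. This is always so when $S$ is a function of $Y_3$.*

The minima are attained, with alphabet sizes bounded in terms of the channel alphabets, by the proof of Lemma 1(b).

### C. Codes That Approach the Gel'fand–Pinsker Capacity

In the rest of this section we write $Y$ for $Y_3$.

**Lemma 1.**

*(a) If $U$ is optimal, then $H(\Xi|U,S)=0$.*

*(b) Let $(U_n,T_n,V_n)$ be triples on arbitrary alphabets with $G(U_n)\to C_{\rm GP}$. Then there are a subsequence and an optimal triple with the following property. For every function $F$ of $(S,X,Y_2,Y)$, the entropies $H(F)$, $H(F|U_n)$, $H(F|T_n)$ and $H(F|V_n)$ converge to those of the optimal triple.*

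**Proof.** (a) Given $U=u$, draw probability vectors $\Theta_s$, one for each state $s$, independently of each other and of $S$. Let $\Theta_s$ have the conditional law of $p_3(\cdot|X,s)$ given $(u,s)$. We may then take $\Xi=(S,\Theta_S)$.

Since $G(U,\Theta)=G(U)+I(\Theta;Y|U)$, optimality gives $I(\Theta;Y|U)=0$. Hence $\sum_sP(s|u)\Theta_s$ is deterministic given $u$. The summands are independent, so every $\Theta_s$ with $P(s|u)>0$ is deterministic.

(b) Up to relabeling, there are finitely many functions $F$. Apply Carathéodory's theorem first to $V_n$, then to $T_n$ given each retained value of $V_n$, and then to $U_n$ given each retained value of $T_n$. This preserves $P_{S,X}$ and all the listed entropies, and it bounds the alphabets independently of $n$. Compactness and continuity finish the proof. ∎

We shall use the Csiszár sum identity in the following telescoping form. For any ordered index set $\mathcal A$ and any $K$,
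$$H(S_{\mathcal A}|K)-H(Y_{\mathcal A}|K)=\sum_{i\in\mathcal A}\big[H(S_i|K,Y_{<i},S_{>i})-H(Y_i|K,Y_{<i},S_{>i})\big].\tag{9}$$
Here $<i$ and $>i$ refer to the order within $\mathcal A$. The identity holds for any two sequences in place of $S$ and $Y$.

Let $J$ be uniform on $[1:n]$. Let $\mathcal B$ contain each index other than $J$ independently with probability $1-\epsilon$. Both are independent of the variables of the code.

**Lemma 2.** *Consider a sequence of codes with $I(W;Y^n)/n\to C_{\rm GP}$. Then $H(Y_J)-H(Y^n)/n\to0$. Moreover, along a subsequence and for almost every $\epsilon\in(0,1)$, there are variables $U_n$ such that:*

1. *$U_n$ contains $(J,\mathcal B,\Xi_{\mathcal B},Y_{\mathcal B})$;*
2. *$U_n-(X_J,S_J)-Y_J$ is a Markov chain;*
3. *$I(U_n;Y_J)-I(U_n;S_J)\to C_{\rm GP}$.*

*Remark 4.* The proof runs the Gel'fand–Pinsker converse in a random order. Integrating over a random fraction of revealed symbols is familiar from area theorems in coding theory [16].

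**Proof.** The two outputs are conditionally independent and there is no feedback. Hence, given $(W,S^n,X^n,Y_2^n)$, the $Y_i$ are independent with laws determined by the $\Xi_i$. This gives all the Markov chains used below, in any order of the coordinates.

*Step 1: random ordering.* Attach independent uniform marks $\tau_j\in[0,1]$ to the coordinates. For $t\in(0,1)$, define
$$U^t=\big(J,\ W,\ (\tau_j)_{j\ne J},\ (Y_j)_{j\ne J,\,\tau_j<t},\ (S_j)_{j\ne J,\,\tau_j>t}\big),$$
$$g_n(t)=I(U^t;Y_J)-I(U^t;S_J)\le C_{\rm GP}.$$
Apply (9) with $K=W$ in the order of the marks, and average over the marks. Since $H(S^n|W)=nH(S)$,
$$\int_0^1g_n(t)\,dt=\frac{I(W;Y^n)}n+\Big[H(Y_J)-\frac{H(Y^n)}n\Big].\tag{10}$$
The bracket is nonnegative. It must therefore vanish in the limit, and $g_n\to C_{\rm GP}$ in $L^1[0,1]$. Pass to a subsequence that converges almost everywhere, and let $\epsilon$ be a point of convergence.

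*Step 2: the effective inputs are nearly determined.* By the two parts of Lemma 1,
$$\eta_n:=H(\Xi_J|U^\epsilon,S_J)\to0.$$
Let $\mathcal A=\{i:\tau_i<\epsilon\}$ and let $\mathcal D$ be its complement. Subadditivity of entropy gives
$$H(\Xi_{\mathcal D}|W,Y_{\mathcal A},S_{\mathcal D},\tau)\le n(1-\epsilon)\eta_n.\tag{11}$$

*Step 3: revealing them costs little.* Take $\mathcal B=\mathcal D\setminus\{J\}$. For $t<\epsilon$, define $g_n'(t)$ like $g_n(t)$, with $(U^t,\Xi_{\mathcal B})$ in place of $U^t$.

Apply (9) on $\mathcal A$, once with $K=(W,\Xi_{\mathcal D})$ and once with $K=(W,S_{\mathcal D})$. Subtracting, averaging over the marks and using (11), we get
$$\begin{aligned}
n\int_0^\epsilon(g_n'-g_n)\,dt&=I(\Xi_{\mathcal D};Y_{\mathcal A}|W,S_{\mathcal D},\tau)-I(\Xi_{\mathcal D};S_{\mathcal A}|W,S_{\mathcal D},\tau)\\
&\ge-H(\Xi_{\mathcal D}|W,Y_{\mathcal A},S_{\mathcal D},\tau)\ \ge\ -n\eta_n.
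\end{aligned}$$
Also $g_n'\le C_{\rm GP}$. Hence $g_n'(t_n)\to C_{\rm GP}$ for some $t_n<\epsilon$.

Put $U_n=(U^{t_n},\Xi_{\mathcal B},Y_{\mathcal B})$. Adding $Y_{\mathcal B}$ changes neither mutual information, because it is generated from $\Xi_{\mathcal B}$ by independent noise. ∎

### D. Proofs of Theorems 2 and 3

For both converses, suppose that $C(C_0)=C_{\rm GP}$. Fano's inequality and (10) then provide codes to which Lemma 2 applies. Let $\mathcal B^-$ and $\mathcal B^+$ be the parts of $\mathcal B$ before and after $J$ in time.

For any sequence $F^n$ of the code, with alphabet $\mathcal F$, the chain rule gives
$$H(F_{\mathcal D}|\mathcal D)=n(1-\epsilon)H(F_J|J,\mathcal B,F_{\mathcal B^-}).\tag{12}$$
The left side is at most $H(F^n)$, and conditioning reduces entropy. Therefore
$$0\le H(F_J|J,\mathcal B,F_{\mathcal B^-})-\frac{H(F^n)}{n}\le\epsilon\log|\mathcal F|.\tag{13}$$

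**Proof of Theorem 2.**

*Converse.* Let $V_n=(J,\mathcal B,\Xi_{\mathcal B^-})$, which is a function of $U_n$. The sequence $\Xi^n$ contains $S^n$, and $S^n$ is independent of $W$. By (13),
$$nH(\Xi_J|V_n)\ge H(\Xi^n)\ge nH(S)+I(W;\Xi^n)\ge nH(S)+I(W;Y^n).$$

By the hypothesis and induction on $i$, the input $X_{2,i}$ is a function of $(M,\Xi^{i-1})$. Hence
$$H(\Xi^n)\le H(M)+\sum_iH(\Xi_i|M,\Xi^{i-1})\le nC_0+nH(\Xi_J|X_{2,J},V_n).$$
With (13), this gives $I(X_{2,J};\Xi_J|V_n)\le C_0+O(\epsilon)$.

Apply Lemma 1(b) as $n\to\infty$, and again as $\epsilon\to0$. We obtain an optimal $U$ and a function $V$ of it that satisfy (6) and $I(X_2;\Xi|V)\le C_0$.

*Achievability.* Take a feasible choice in (5). Redraw $X$ from $P_{X|V,\Xi}$, conditionally independently of $U$. This preserves the laws of $(U,\Xi)$ and $(V,\Xi,X)$, and it ensures that
$$I(X_2;U,S|V)\le I(X_2;\Xi|V).$$
Set $T=U$. By Lemma 1(a) and (6),
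$$I(U;X_2,Y_2|V)\ge I(U;\Xi|V)=H(\Xi|V)-H(S|U)\ge C_{\rm GP}+I(U;S)=I(U;Y).$$
If $C_0>I(X_2;\Xi|V)$, it follows that $\Delta>I(U;Y)\ge I(U;S)$. Theorem 1 then gives $C(C_0)=C_{\rm GP}$. ∎

**Proof of Theorem 3.**

*Achievability.* We have $I(X_2;U,S|V)\le H(X_2|V)$. If $C_0>H(X_2|V)$, then $\Delta>\max\{I(T;Y),I(T;S)\}$, and Theorem 1 gives $C_{\rm GP}$.

*Converse when $Y_2$ is a function of $(X,S)$.* By nondegeneracy, $O_i=(X_{2,i},Y_{2,i})$ is a function of $\Xi_i$. Thus
$$V_n=(J,\mathcal B,O_{\mathcal B^-}),\qquad T_n=(V_n,Y_{\mathcal B^+})$$
are functions of $U_n$. Since $X_{2,i}$ is a function of $(M,O^{i-1})$,
$$H(O^n)\le H(M)+\sum_iH(Y_{2,i}|X_{2,i},O^{i-1})\le nC_0+nH(Y_{2,J}|X_{2,J},V_n).$$
With (13), this gives $H(X_{2,J}|V_n)\le C_0+O(\epsilon)$.

Next apply (9) to the sequences $O$ and $Y$ on $\mathcal D$, in reverse time order:
$$H(O_{\mathcal D}|\mathcal D)-H(Y_{\mathcal D}|\mathcal D)=n(1-\epsilon)\big[H(O_J|T_n)-H(Y_J|T_n)\big].$$
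Substitute (12) for both terms on the left. Then (13) and the first claim of Lemma 2 give
$$\begin{aligned}
I(T_n;O_J|V_n)&=H(Y_J|J,\mathcal B,Y_{\mathcal B^-})-H(Y_J|T_n)\\
&\ge \frac{H(Y^n)}n-H(Y_J|T_n)=I(T_n;Y_J)-o(1).
\end{aligned}$$
Two applications of Lemma 1(b) yield an optimal triple that satisfies (8) and $H(X_2|V)\le C_0$.

*Converse in general.* Write $Y_2=f(X,S,Z)$, where $Z$ is a finite-valued independent noise, and regard $(S,Z)$ as the state. Every code for the original channel is a code for the new one. The new channel is nondegenerate. It has the same $C_{\rm GP}$, because
$$I(U;Y)-I(U;S,Z)=G(U)-I(U;Z|S).$$

The preceding case gives an optimal triple for the new channel. By the last identity, this triple has $G(U)=C_{\rm GP}$ and $I(U;Z|S)=0$. Lemma 1(a) and nondegeneracy then make $X$ a function of $(U,S)$. Hence $Z$ is independent of $(U,S,X)$, and the triple is an optimal triple for the original channel with the required properties. ∎

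## IV. The Binary-Output RC with Informed Source

### A. The Critical Rate

**Theorem 4.** *If the channel is nondegenerate and $Y_3$ is binary, then (7) is an equality for every relay channel $p_2$.*

This follows from Theorem 3 and the next lemma. Induced degradation in binary-output Gel'fand–Pinsker channels is the subject of [17], to which we owe the idea of the lemma. We claim no novelty for the lemma and include a self-contained proof.

**Lemma 3.** *If $Y_3$ is binary and $U$ is optimal, then $I(T;Y_3)\ge I(T;S)$ for every function $T$ of $U$.*

**Proof.** If $I(U;Y_3)=0$, then $I(U;S)=0$ and we are done. Otherwise the posteriors $P_{U|Y_3=0}$ and $P_{U|Y_3=1}$ differ. We show that every $P_{U|S=s}$ is a mixture of them.

For $\pi\in\mathbb R_+^2$, with $0^0=1$, let
$$f_s(\pi)=\max_x\ \pi(0)^{p_3(0|x,s)}\pi(1)^{p_3(1|x,s)}.$$
Every finite family $(\pi_u)$ with sum $(1,1)$ satisfies
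$$\sum_sQ_S(s)\log\sum_uf_s(\pi_u)\le C_{\rm GP}.\tag{14}$$
To see this, take $P(u|s)\propto f_s(\pi_u)$ and the maximizing inputs. Then use $G(U)=H(U|S)-H(U|Y_3)$ and $H(U|Y_3)\le-\mathbb E\log\pi_U(Y_3)$.

For our optimal $U$, put $\pi_u(y)=P(u|y)$. Then
$$C_{\rm GP}\le\mathbb E\log\frac{f_S(\pi_U)}{P(U|S)}.$$
By Jensen's inequality, (14) is tight for this family and $P(u|s)\propto f_s(\pi_u)$.

Split the values of $u$ into a group $+$, where $\pi_u(1)\ge\pi_u(0)$, and the remaining group $-$. Let $\pi_+$ and $\pi_-$ be the group sums. On the cone $\pi(1)\ge\pi(0)$,
$$f_s(\pi)=\pi(1)^{a_s}\pi(0)^{1-a_s},\qquad a_s=\max_xp_3(1|x,s).$$
On the other cone the same holds with the minimum. Hölder's inequality gives $\sum_{u\in\pm}f_s(\pi_u)\le f_s(\pi_\pm)$, and (14) forces equality. There are two cases.

*Case 1: the vectors within each group are proportional.* Then the law of $U$ given its group depends on neither $s$ nor $y$. Since $\min\pi\le f_s(\pi)\le\max\pi$, the probability $P(+|s)$ lies between $\pi_+(0)$ and $\pi_+(1)$. This gives the mixture.

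*Case 2: one group, say $+$, contains nonproportional vectors.* Equality in Hölder's inequality forces $a_s\in\{0,1\}$ for all $s$. Thus $f_s(\pi)\ge\pi(a_s)$ everywhere, with equality on the $+$ cone.

We have $\pi_+(1)>\pi_+(0)>0$, so $\pi_+-\delta\pi_-$ stays in this cone for small $\delta>0$. Applying (14) to the family $(\pi_+-\delta\pi_-,\ (1+\delta)\pi_-)$ shows that $f_s(\pi_-)=\pi_-(a_s)$ for all $s$. Hence $f_s(\pi_u)=\pi_u(a_s)$ for all $u$, and $P_{U|S=s}=P_{U|Y_3=a_s}$.

In both cases $P(u|s)=\sum_yK(y|s)P(u|y)$ for some channel $K$. The two posteriors are linearly independent, so $\sum_sQ_S(s)K(y|s)=P(y)$. Therefore $Q_S(s)K(y|s)P(u|y)$ defines a Markov chain $U-Y_3-S$ with the original laws of $(U,Y_3)$ and $(U,S)$. Data processing completes the proof. ∎

### B. Analysis of Some Special Cases

Let $h$ be the binary entropy function, with inverse taking values in $[0,\frac12]$, and let $a*b=a(1-b)+b(1-a)$. We use Mrs. Gerber's lemma [18]: the function $e\mapsto h(q*h^{-1}(e))$ is convex. Consequently,
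$$H(A\oplus N|V)\ge h\big(q*h^{-1}(H(A|V))\big)$$
whenever $A$ is binary and $N\sim{\rm Bern}(q)$ is independent of $(A,V)$.

**1) Additive interference.** Consider the two-hop channel
$$Y_3=X_2\oplus S\oplus Z,\qquad S\sim{\rm Bern}(q),\quad Z\sim{\rm Bern}(p),\quad 0<p,q<\tfrac12.$$
Independently at each time, the relay overhears $S$ with probability $\theta$ and otherwise sees an erasure.

**Corollary 1.** *Let $\psi(t)=\theta h(t)+(1-\theta)h(q*t)$. Then $C_{\rm GP}=1-h(p)$ and $C_0^*=h(q*v)$, where $v\in[0,\frac12]$ solves*
$$\psi(v)=\min_{0\le t\le1/2}\big[\psi(t)+1-h(p*t)\big].\tag{15}$$
*In particular,*
$$C_0^*=\begin{cases}\min\{1,\ 1-h(p)+h(q)\},&\theta=0,\\[2pt] h\big(q*h^{-1}(1-h(p))\big),&\theta=1.\end{cases}\tag{16}$$

**Proof.** Let $A=X_2\oplus S$. We have
$$G(U)=H(Y_3)-H(Y_3|U)-I(U;S)\le1-h(p).$$
Equality holds exactly when $A$ is a uniform function of $U$ and $U$ is independent of $S$.

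Write $t_V=P(A=1|V)$ and $t_T=P(A=1|T)$. Constraint (8) reads
$$\mathbb E\psi(t_V)\ge\mathbb E\big[\psi(t_T)+1-h(p*t_T)\big].$$
It implies that $\theta H(A|V)+(1-\theta)H(X_2|V)\ge\psi(v)$. If $H(X_2|V)<h(q*v)$, Mrs. Gerber's lemma would give $H(A|V)<h(v)$, a contradiction.

For attainment, let $t$ minimize (15). Then $t\le v$, since $\psi$ is increasing on $[0,\frac12]$. Pass $A$ through two binary symmetric channels in cascade, with outputs $T'$ and $V$ and cumulative crossover probabilities $t$ and $v$. Take $T=(T',V)$ and $U=(A,T)$. Then (8) holds with equality and $H(X_2|V)=h(q*v)$. Theorem 4 gives the formula.

Finally, let $\theta=0$. The minimum in (15) is at $t=\frac12$ if $q\ge p$. It is at $t=0$ if $q\le p$, because data processing gives $h(p*t)-h(p)\le h(q*t)-h(q)$. The same inequality with $q=0$ places the minimum at $t=0$ when $\theta=1$. ∎

**2) Memory with defects.** Consider the following two-hop channel, with $0<\beta<1$ and $0<p<\frac12$. The output is stuck at 0 or at 1, each with probability $\beta/2$. Otherwise $Y_3=X_2\oplus Z$ with $Z\sim{\rm Bern}(p)$. The state says which of the three cases occurs, and $Y_2=S$. This channel is degenerate, so we use Theorem 2.

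**Corollary 2.** *For this channel, $C_{\rm GP}=(1-\beta)(1-h(p))$ and*
$$C_0^*=\frac{C_{\rm GP}}{1-\beta h(p)}.\tag{17}$$

**Proof.** We have
$$G(U)=I(U;Y_3|S)-I(U;S|Y_3)\le(1-\beta)(1-h(p)).$$
Equality holds exactly when $U-Y_3-S$ is a Markov chain and, on working cells, $X_2$ is a uniform function $A$ of $U$. The event that a cell works is then independent of $(U,Y_3)$. Hence the stuck value equals $A$ plus an independent ${\rm Bern}(p)$ noise. Conversely, every such distribution is optimal.

Put $e=H(A|V)$. Conditioning on whether the cell works gives
$$I(X_2;\Xi|V)\ge(1-\beta)e.$$
The convex function $h(p*h^{-1}(\cdot))$ lies below its chord, so
$$H(\Xi|V)\le h(\beta)+(1-\beta)e+\beta\big[h(p)+e(1-h(p))\big].$$
Since $H(S)=h(\beta)+\beta$, constraint (6) forces
$$e\ge\frac{1-h(p)}{1-\beta h(p)}.$$
All these inequalities are tight for the following choice. Let $V$ be $A$ erased with this probability, and let $U=(A,V)$. On stuck cells, draw $X_2$ afresh from $P_{A|V}$. ∎

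### C. Numerical Examples and Discussion

Table I evaluates Corollary 1 for $p=0.11$, where $C_{\rm GP}\approx0.500$. The last two columns give the link rates needed by the two schemes of [1] when their descriptions are sent over the link.

**Table I.** Link rate needed to reach $C_{\rm GP}$, in bits per channel use.

| $q$ | $C_0^*$, $\theta=1$ | $C_0^*$, $\theta=\frac12$ | $C_0^*$, $\theta=0$ | State description | Input description |
|---|---|---|---|---|---|
| 0.02 | 0.545 | 0.591 | 0.642 | 0.642 | 1 |
| 0.05 | 0.607 | 0.685 | 0.786 | 0.786 | 1 |
| 0.11 | 0.714 | 0.815 | 1 | 1 | 1 |

For a relay that overhears nothing, (16) shows that the better of the two schemes is exactly optimal on this channel. The source should describe the state if it is weaker than the noise, and the input otherwise. When the relay overhears the state, the table shows that both schemes can be strictly suboptimal.

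For the memory with defects, the rates in Remark 1 are at least $1-\beta$ for input description and $1-h(p)$ for state description. The rate (17) is strictly below both. At $\beta=h(p)=\frac12$, the capacity $\frac14$ is reached with link rate $\frac13$, while either scheme needs at least $\frac12$.

We leave open whether the two bounds of Theorem 3 always coincide when the destination's alphabet has more than two letters.
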